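# A Reduced Space Dichotomy for Global Optimization with Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs that are convex except for a system of equations $u=F(z)$ on a box are considered. Let $r$ be the largest rank of a linear combination of the Hessians of $F$. For analytic $F$, the least number of branching variables over all tame reformulations of the system lies between $r/2$ and $r$. For polynomial $F$ of formal degree $d$, a set of $r$ branching variables can be found in randomized time polynomial in the input length and $d$. If $F$ is bounded by one on the box, branch and bound then satisfies the equations to tolerance $\epsilon$, with an objective value no worse than optimal, after $(Nd)^{O(r)}\epsilon^{-r}$ convex subproblems, where $N=\dim z+\dim u+1$. Conversely, assume the strong exponential time hypothesis and fix any polynomial $F$ with rational coefficients. If $\alpha<r/4$, no algorithm handles all linear side constraints in time $\epsilon^{-\alpha}$ times a polynomial. Under the randomized exponential time hypothesis, a class of polynomial systems therefore has a fully polynomial scheme for all linear side constraints exactly when its members have reduced spaces of bounded dimension.

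**Key words:** Global optimization, branch and bound, reduced space, Hessian rank, computational complexity

## 1. Introduction

Branch and bound algorithms based on convex relaxations [17] subdivide a search space, and their work can be exponential in its dimension. Epperly and Pistikopoulos [6] showed that, for many factorable programs, it is enough to subdivide a few of the variables. They also proposed a procedure that selects these variables from the expressions defining the program. Their work raises two questions. How few branching variables are needed if the program may be reformulated, and can they be found? If there is no small reduced space, can some other method still be efficient?

Earlier work treats structure that is visible in the given variables or in linear functions of them. Kannan and Barton [12] analyze the convergence order of the relaxations in [6]. Berthold and Gleixner [3] use vertex covers to find variables whose fixing leaves a linear program. Vavasis [23] gives an approximation scheme for quadratic programs with a fixed number of negative eigenvalues. Konno, Thach and Tuy [15] and Mittal and Schulz [18] study problems whose nonconvexity is carried by a few linear forms. Hardness is known for particular functions, including quadratics with one negative eigenvalue [19], products of two linear functions [16], and norms, with the dimension as parameter [14]. Converse theorems for a different structural parameter, treewidth, appear in [7, 9].

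This paper answers both questions for programs that are convex apart from equations $u=F(z)$. The answer is one number, the rank $r$ of the Hessian of $\lambda^{\mathrm T}F$ at a random point with random multipliers $\lambda$.

- For analytic $F$, the equations have a reformulation with $r$ branching variables, and no tame reformulation has fewer than $r/2$ (Theorem 1).
- For polynomial $F$, such variables are given by explicit rational functions (Theorem 2). For fixed $r$, they yield a branch and bound algorithm whose work is polynomial in the dimension, the degree and $1/\epsilon$ (Theorem 3). This includes systems that no linear change of variables reduces at all.
- For *every* polynomial $F$ with rational coefficients, the exponent of $1/\epsilon$ is at least $r/4$ for *every* algorithm that is polynomial in the remaining data, under the strong exponential time hypothesis (Theorem 4). The constant $1/4$ is sharp.

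These results give a dichotomy (Theorem 5): under the randomized exponential time hypothesis, a bounded reduced space is necessary as well as sufficient for a fully polynomial scheme. The lower bounds concern the equations together with arbitrary linear side constraints. A particular instance may be easier.

Two ingredients are borrowed. Lemma 1 is the classical linearity of contact loci in projective duality [8, Chapter 1], known for one equation from the theory of developable hypersurfaces [10]. A direct proof is included. The lower bound adapts the digit encodings of [16, 19], using local distributions of Sherali–Adams type [22].

Section 2 defines the problem, and Section 3 constructs the branching variables. Sections 4, 5 and 6 give the relaxations, the algorithm and its analysis. Section 7 proves the lower bound, Section 8 contains three examples, and Section 9 concludes. The standard results used are stated in the appendix as (A1)–(A4).

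## 2. Problem Definition

The programs considered have the following form.

**Problem (P)**

$$
\min_{x,z,u}\ f(x,z,u)\quad\text{s.t.}\quad (x,z,u)\in X,\quad u=F(z),\quad z\in Z:=[-1,1]^n. \tag{1}
$$

Here $X$ is compact and convex, $f$ is continuous and convex, and $F:U\to R^m$ is analytic on an open convex set $U\supset Z$. Write $N:=n+m+1$ and $\Gamma:=\{(z,F(z)):z\in Z\}$. The norm $\|\cdot\|$ is the maximum norm.

Convex inequalities belong to $X$. For example, the functions admitted in [6] are
$$w^A(x)+\sum_i w_i^B(x)w_i^C(y)+w^D(y).$$
Introduce $t_i=w_i^B(x)$ if $w_i^B$ is linear, and $t_i\ge w_i^B(x)$ otherwise, in which case $w_i^B$ is convex and $w_i^C\ge0$. If $w^C$ and $w^D$ are analytic, this gives (P) after scaling, with $z=(t,y)$ and $F$ affine in $t$.

**DEFINITION 1.** An algorithm *solves (P) to tolerance* $\epsilon\in(0,1]$ if it either correctly reports infeasibility or returns a point of $X$ with
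$$z\in Z,\qquad \|u-F(z)\|\le\epsilon,\qquad f(x,z,u)\le f^*.$$
Here $f^*$ is the optimal value, taken as $+\infty$ if (P) is infeasible. An instance is *linear* if $f$ is a rational linear function and $X$ is a polytope given by rational inequalities.

When (P) expresses the minimization of a scalar $F$ over a convex subset of $Z$, the returned $z$ is exactly feasible and within $\epsilon$ of optimal.

**DEFINITION 2.** A *reduced space formulation* of $F$ with $M$ branching variables is a tame set $S$ of points $(y,z,u,x')$, with $y\in R^M$ and any finite number of auxiliary variables $x'$, such that

1. for each $y$, the section $S_y$ is convex;
2. the projection of $S$ onto $(z,u)$ is $\Gamma$.

The least such $M$ is denoted $\mu(F)$.

Tame means definable in an o-minimal expansion of the real field. This includes every finite description built from arithmetic operations, $\exp$, $\log$, and analytic functions on compact boxes [5]. Some restriction is needed, since a space filling curve would otherwise give $M=1$.

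**DEFINITION 3.** Let $H_\lambda(z):=\sum_k\lambda_kD^2F_k(z)$. The *rank* of $F$ is
$$
r(F):=\max\{\operatorname{rank}H_\lambda(z):\lambda\in R^m,\ z\in Z\}. \tag{2}
$$

By analyticity, the maximum is unchanged if $z$ ranges over $U$. Rank zero means that $F$ is affine. The statements about algorithms use the following assumptions.

**Conditions F**

1. $F$ is a polynomial map in factorable form, that is, given by a sequence of additions, subtractions and multiplications starting from the variables and rational constants.
2. The formal degree of this form is at most $d$. Variables and constants have formal degree one, sums and differences take the larger degree, and products add degrees.
3. $\|F(z)\|\le1$ on $Z$.

Condition 3 fixes the scale on which $\epsilon$ is measured. For polynomials, $U=R^n$. The bit length of the input is denoted $\sigma$. Under these conditions, $F$ and its first two derivatives can be evaluated exactly at a rational point in time polynomial in $\sigma$, $d$ and the length of the point.

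## 3. Branching Variables

Let $r=r(F)\ge1$. Fix $\lambda$ for which the maximum in (2) is attained, and write $H=H_\lambda$. A symmetric matrix of rank $r$ has a nonsingular principal submatrix $H_{II}$ of order $r$. Let $J$ be the complement of $I$. Wherever $H_{II}(z)$ is nonsingular,
$$
\ker H(z)=\{(G(z)\xi,\xi):\xi\in R^J\},\qquad G:=-H_{II}^{-1}H_{IJ}. \tag{3}
$$

**LEMMA 1.** *Let $\operatorname{rank}H(z)=r$, $v\in\ker H(z)$ and $z+v\in U$. Then*
$$F(z+v)=F(z)+DF(z)v,\qquad \ker H(z)\subseteq\ker H(z+v).$$

*Proof.* Let $A(t)$ be a smooth curve of symmetric matrices of rank at most $r$, with $A(0)$ of rank $r$, and let $a,b\in\ker A(0)$. The rank is constant near $0$, so $a$ extends to a smooth curve with $A(t)a(t)=0$. Differentiating and multiplying by $b^{\mathrm T}$ gives $b^{\mathrm T}A'(0)a=0$.

Choose $I$ so that (3) holds near $z$. Apply the observation at a nearby point $w$, first varying $\lambda$ and then varying $w$. With $\varphi:=\lambda^{\mathrm T}F$, the results are
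$$
D^2F(w)[a,b]=0,\qquad D^3\varphi(w)[a,b,\cdot\,]=0\qquad\text{for }a,b\in\ker H(w). \tag{4}
$$

Now differentiate $H(w)(G(w)\xi,\xi)=0$ in a direction $a\in\ker H(w)$. By (4), the term containing the derivative of $H$ vanishes. Hence $H_{II}(\partial_aG)\xi=0$ for all $\xi$, so $\partial_aG=0$.

It follows that $G$ is constant on the integral curve through $z$ of the vector field $w\mapsto(G(w)v_J,v_J)$. That curve is therefore $z+tv$. For small $t$, this gives $H(z+tv)b=0$ for every $b\in\ker H(z)$, and (4) gives $D^2F(z+tv)[v,v]=0$. Both identities extend to $t\in[0,1]$ by analyticity. □

**LEMMA 2.** *Suppose $F$ has a reduced space formulation with $M$ branching variables. For a dense set of $z\in Z$, there is a subspace $V\subseteq R^n$ of codimension at most $M$ such that $D^2F(z)[v,v]=0$ for all $v\in V$.*

*Proof.* Let $Z_y$ be the projection of $S_y$ onto $z$. Both $Z_y$ and the graph of $F$ over it are convex, so $F$ is affine on $Z_y$. By (A1), the union of the sets $Z_y$ of dimension less than $n-M$ has dimension less than $n$.

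Any $z\in Z$ outside this union lies in some $Z_y$ of dimension at least $n-M$. The quadratic map $D^2F(z)[v,v]$ vanishes on $Z_y-z$. This set has nonempty interior in its linear span $V$, so the map vanishes on $V$. □

**THEOREM 1.** *For every analytic $F$,*
$$
r(F)/2\ \le\ \mu(F)\ \le\ r(F). \tag{5}
$$

*Proof.* The case $r=0$ is immediate. Otherwise, the set $\Omega$ of interior points of $Z$ where $H$ has rank $r$ is open and dense in $Z$.

For the lower bound, take $z\in\Omega$ and $V$ as in Lemma 2. Then $H(z)V\subseteq V^\perp$, so
$$r\le\dim H(z)V+\operatorname{codim}V\le2M.$$

For the upper bound, associate with $z\in\Omega$ the subspace
$$L(z):=\operatorname{span}\{(z+v,\ F(z)+DF(z)v,\ 1):v\in\ker H(z)\}\subset R^N.$$
By Lemma 1, every $(z',u',1)\in L(z)$ with $z'\in U$ satisfies $u'=F(z')$. The same lemma gives $L(z+v)=L(z)$ for small $v\in\ker H(z)$.

Map $z$ to the orthogonal projector with kernel $L(z)$. This map is tame, and its nonempty fibers have dimension at least $n-r$. By (A1), the closure $\mathcal P$ of its image is a compact tame set of dimension at most $r$. For $\Pi\in\mathcal P$, define the convex set
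$$C_\Pi:=\{(z,u)\in Z\times R^m:\Pi(z,u,1)=0\}.$$
These sets cover $\Gamma$, because $\Omega$ is dense and $\mathcal P$ is compact.

They also lie in $\Gamma$. Let $(z,u)\in C_\Pi$, put $p=(z,u,1)$, and let $\Pi_j\to\Pi$ with $\Pi_j$ in the image. The vectors $p-\Pi_jp$ lie in $\ker\Pi_j$ and tend to $p$. After division by their last coordinates, they eventually represent points of the graph of $F$ over $U$. Hence $u=F(z)$.

Finally, (A1) gives a tame map from a subset of $R^r$ onto $\mathcal P$. Indexing the sets $C_\Pi$ by this subset gives a reduced space formulation. □

For polynomials the construction can be made explicit. Choose $z^0$ and $I$ with $H_{II}(z^0)$ nonsingular. For $y\in R^I$, put
$$\zeta(y):=(y,z^0_J),\qquad \Delta(y):=\det H_{II}(\zeta(y)),\qquad Y:=\{y:\Delta(y)\ne0\}.$$
For fixed $y\in Y$, the following equations are linear in $(z,u)$:
$$
z_I=y+G(\zeta(y))\,(z_J-z_J^0), \tag{6}
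$$
$$
u=F(\zeta(y))+DF(\zeta(y))\,(z-\zeta(y)). \tag{7}
$$

**THEOREM 2.** *Let $F$ satisfy Conditions F. In time polynomial in $\sigma$ and $d$, and with probability at least $0.99$, one can compute $r$ and, if $r\ge1$, a factorable form with divisions for (6) and (7). Every solution with $y\in Y$ satisfies $u=F(z)$. Conversely, for all $z$ outside the zero set of a nonzero polynomial, $(z,F(z))$ is a solution with*
$$
y=z_I-G(z)(z_J-z^0_J)\in Y. \tag{8}
$$

*Proof.* Some minor of $H_\lambda(z)$ of order $r$ is a nonzero polynomial in $(\lambda,z)$ of degree at most $nd$. Draw the coordinates of $\lambda$ and $z^0$ independently and uniformly from $\{1,\ldots,100nd\}$. By (A2), $H_\lambda(z^0)$ has rank $r$ with probability at least $0.99$. Elimination finds $r$ and $I$. Derivatives and determinants have factorable forms of polynomial size, so (6) and (7) do too.

Equation (6) says that $z-\zeta(y)\in\ker H(\zeta(y))$. Lemma 1 then shows that (7) is equivalent to $u=F(z)$.

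For the converse, let $H_{II}(z)$ be nonsingular and define $y=y(z)$ by the formula in (8). Then $\zeta(y)-z\in\ker H(z)$, and Lemma 1 places this vector in $\ker H(\zeta(y))$. Thus (6) holds whenever $\Delta(y(z))\neq0$. The rational function $\Delta(y(z))$ is nonzero at $z^0$, which proves the claim. □

## 4. Convex Relaxations

In Sections 4–6, $F$ satisfies Conditions F. Equations (6) and (7) cannot be relaxed directly, because $Y$ is unbounded and their coefficients may have poles. They are therefore replaced by equivalent equations with bounded coefficients.

For $j\in J$, let $k_j(y):=\Delta(y)\,(G(\zeta(y))e_j,\,e_j)$, where $e_j$ is a unit vector. Let $W(y)$ be the matrix with columns
$$(\zeta,\ F(\zeta),\ 1)\quad\text{and}\quad(k_j,\ DF(\zeta)k_j,\ 0),\quad j\in J,$$
where $\zeta=\zeta(y)$. It has at most $n$ columns, which are independent for $y\in Y$. Its entries are polynomials of degree at most $2rd$. Define
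$$
\Pi(y):=\mathrm{Id}-W(W^{\mathrm T}W)^{-1}W^{\mathrm T}=\frac{P(y)}{Q(y)},\qquad Q:=\det W^{\mathrm T}W. \tag{9}
$$
The polynomials $P_{ij}$ and $Q$ have $r$ variables and degree at most $D:=4nrd$. For $y\in Y$, we have $Q(y)>0$, the entries of $\Pi(y)$ lie in $[-1,1]$, and (6)–(7) are equivalent to $\Pi(y)(z,u,1)=0$.

Let $T\subset R^{N\times N}$ be a box with center $\Pi_T$ and longest edge $\delta$, called its width. The box is *occupied* if it contains $\Pi(y)$ for some $y\in Y$. Its relaxation is the polytope
$$
R(T):=\{(z,u)\in[-1,1]^{n+m}:\ \|\Pi_T(z,u,1)\|\le N\delta/2\}. \tag{10}
$$

**LEMMA 3.**

1. *If finitely many boxes cover $\Pi(Y)$, the relaxations of the occupied ones cover $\Gamma$.*
2. *If $T$ is occupied and $4Nd^2\delta\le1$, then $\|u-F(z)\|\le16N^2d^2\delta$ on $R(T)$.*
3. *If also $m=1$, then any two points $(z,u),(\hat z,\hat u)\in R(T)$ satisfy*
$$|F(z)-F(\hat z)-DF(\hat z)(z-\hat z)|\le\kappa\delta^2,\qquad\kappa:=96N^4d^6.$$

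*Proof.* If $\Pi(y)\in T$ and $\|p\|\le1$, then
$$
\|(\Pi(y)-\Pi_T)p\|\le N\delta/2. \tag{11}
$$
By Theorem 2, the relaxations in part 1 therefore contain a dense subset of $\Gamma$. Their union is closed, so it contains $\Gamma$.

For part 2, put $Z':=(1+d^{-2})Z$. Applying (A3) on lines through the origin gives $\|F\|\le3$ on $Z'$. Applying it in each coordinate then bounds the first and second partial derivatives on $Z'$ by $3d^2$ and $3d^4$.

Fix $y\in Y$ with $\Pi(y)\in T$. Let $(z,u)\in R(T)$ and $p=(z,u,1)$. By (10) and (11), $\|\Pi(y)p\|\le N\delta\le1/4$. Divide $p-\Pi(y)p$ by its last coordinate. The result $(z',u',1)$ lies in $\ker\Pi(y)$, so $u'=F(z')$, and
$$
\|(z',u')-(z,u)\|\le4N\delta. \tag{12}
$$
In particular $z'\in Z'$. Hence
$$\|u-F(z)\|\le4N\delta(1+3nd^2)\le16N^2d^2\delta.$$

For part 3, $H$ is a nonzero multiple of $D^2F$. By Lemma 1, $DF$ is constant on the affine space $\zeta(y)+\ker H(\zeta(y))$. Thus $F$ has the same affine Taylor approximation $\tau$ at every point of this space. The points $z'$ in (12) lie in it, so Taylor's theorem gives
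$$|F(z)-\tau(z)|\le\tfrac12\cdot3d^4n^2(4N\delta)^2\le E:=24N^4d^4\delta^2\quad\text{on }R(T).$$
Since $R(T)$ is convex, the polynomial $\psi(t):=(F-\tau)(\hat z+t(z-\hat z))$ is bounded by $E$ on $[0,1]$. By (A3), $|\psi'(0)|\le2d^2E$. The quantity to be estimated is $|\psi(1)-\psi(0)-\psi'(0)|$, which is at most $4d^2E=\kappa\delta^2$. □

Lower bounds are obtained from the following convex program.

**Problem (P$_T$)**

$$
\min_{x,z,u}\ f(x,z,u)\quad\text{s.t.}\quad(x,z,u)\in X,\quad(z,u)\in R(T). \tag{13}
$$

If $m=1$, $4Nd^2\delta\le1$ and $R(T)\ne\emptyset$, choose a vertex $(\hat z,\hat u)$ of $R(T)$ and add to (P$_T$) the constraint
$$
|u-F(\hat z)-DF(\hat z)(z-\hat z)|\le\kappa\delta^2. \tag{14}
$$
For occupied $T$, Lemma 3 shows that (14) removes no point of $\Gamma\cap R(T)$ and forces $|u-F(z)|\le2\kappa\delta^2$.

## 5. Algorithm

The algorithm branches only on the coefficients $\Pi(y)$. There are $N^2$ of them, but they depend on only $r$ parameters, and unoccupied boxes are discarded at once.

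**ALGORITHM 1.** Branch and bound in the computed reduced space

*Initialization*

**Step 1.** Compute $r$, $\lambda$, $z^0$ and $I$ as in Theorem 2. If $r=0$, solve (P) as a convex program and stop.

**Step 2.** Compute the coefficients of $\Delta$, $P$ and $Q$.

**Step 3.** Solve (P$_T$) for $T=[-2,2)^{N\times N}$. Start a list containing $T$ if (P$_T$) is feasible, and an empty list otherwise.

*Main Loop*

**Step 4.** If the list is empty, report that (P) is infeasible and stop. Otherwise remove a box $T$ for which the optimal value of (P$_T$) is least.

**Step 5.** If the computed solution of (P$_T$) satisfies $\|u-F(z)\|\le\epsilon$, return it and stop.

**Step 6.** Bisect the first longest edge of $T$, producing two half-open boxes.

**Step 7.** For each new box $T'$, decide whether it is occupied. If so, solve (P$_{T'}$), and add $T'$ to the list if that problem is feasible. Return to Step 4.

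## 6. Convergence Proof

**THEOREM 3.** *Let $F$ satisfy Conditions F and have rank $r$. Put $\alpha=r$ if $m>1$, and $\alpha=r/2$ if $m=1$. With probability at least $0.99$, Algorithm 1 solves (P) to tolerance $\epsilon$ using at most*
$$
(CNd)^{7r}\,\epsilon^{-\alpha} \tag{15}
$$
*convex subproblems, where $C$ is an absolute constant. On linear instances it then uses*
$$(Nd)^{O(r)}\,\epsilon^{-\alpha}\,(\sigma+d+\log(1/\epsilon))^{O(1)}$$
*bit operations.*

*Proof.* Assume that Step 1 finds the true rank, and that $r\ge1$.

The leaves of the subdivision always partition the initial box. By Lemma 3, every feasible point of (P) is feasible in (P$_T$) for some box $T$ in the list at the start of Step 4. A report of infeasibility is therefore correct, and a returned point has objective value at most $f^*$.

Put $\delta^*:=\epsilon/(16N^2d^2)$ if $m>1$, and $\delta^*:=(\epsilon/(2\kappa))^{1/2}$ if $m=1$. In both cases $4Nd^2\delta^*\le1$. By Lemma 3 and (14), the algorithm stops if it selects a box of width at most $\delta^*$. Every edge ever created is thus longer than $\delta^*/2$.

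The boxes at a given positive depth are disjoint, and their edges have length $w$ or $2w$, where $w\le2$ is a power of two. Each box is a union of half-open cubes of the grid with spacing $w$. Each $w$ is the shortest edge length for $N^2$ depths.

The grid cube containing $\Pi(y)$ is determined by the signs of the polynomials $P_{ij}(y)-cQ(y)$, where $c$ runs over the multiples of $w$ in $[-2,2]$. There are at most $6N^2/w$ of these polynomials. By (A4) and $D=4nrd$, the number of occupied cubes is at most
$$(192\,e\,N^3d/w)^r.$$
This also bounds the number of occupied boxes at that depth. Summing the geometric series over $w>\delta^*/2$ gives at most
$$1+2N^2(384\,e\,N^3d/\delta^*)^r$$
occupied boxes in all, which proves (15).

For the running time, Step 2 can be done by interpolation on a grid of $(D+1)^r$ points. Occupancy is the solvability of $\Delta\ne0$ together with $2N^2$ polynomial inequalities of degree at most $D$ in $r$ variables. By (A4), each test takes $(Nd)^{O(r)}(\sigma+d+\log(1/\epsilon))^{O(1)}$ operations. There are at most two tests per occupied box. On a linear instance, each (P$_T$) is a linear program of polynomial size. □

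## 7. Lower Bound

Algorithms in this section may be randomized with bounded error, and the hypotheses of [11] are understood in the same sense. Let $s_k$ be the infimum of the numbers $c$ for which $k$-SAT in $\nu$ variables can be decided in time $O(2^{c\nu})$. The exponential time hypothesis (ETH) states that $s_3>0$. The strong hypothesis (SETH) states that $s_k\to1$.

Let $q=q(F)$ be the largest number of negative eigenvalues of $H_\lambda(z)$ over $\lambda\in R^m$ and $z\in Z$. Replacing $\lambda$ by $-\lambda$ if necessary shows that $q\ge r/2$. The reduction stores a truth assignment in the digits of $q$ real numbers and uses concavity to keep the digits nearly integral.

Assume $d\ge2$. Fix positive integers $h$ and $\ell$, and put $A:=2^h$ and $B:=16A$. For digits $a_{ij}\in\{0,\ldots,A-1\}$, let
$$t_i:=\sum_{j=1}^{\ell}B^{-j}a_{ij}\in[0,1],\qquad i=1,\ldots,q.$$
A *local distribution* assigns a probability distribution to each set of at most $d$ digits, with consistent marginals. For fixed $q$, $d$ and $h$, the local distributions form a polytope whose description has size polynomial in $\ell$.

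For a polynomial $g(t)$ of degree at most $d$, define $\langle g\rangle$ by expanding $g$ in the digits and replacing each monomial by its expectation. This is a linear function of the local distribution. Let $v_{ij}$ be the variance of $a_{ij}$, and put
$$V_i:=\sum_jB^{-2j}v_{ij},\qquad V:=\sum_iV_i.$$

**LEMMA 4.** *Every local distribution satisfies*
$$
\langle t_i^2\rangle-\langle t_i\rangle^2\ge V_i/2, \tag{16}
$$
$$
\big|\langle t_{i_1}\cdots t_{i_s}\rangle-\langle t_{i_1}\rangle\cdots\langle t_{i_s}\rangle\big|\le4d^2A^dV\qquad(2\le s\le d). \tag{17}
$$
*Moreover, each digit $a_{ij}$ takes some value with probability at least $1-2v_{ij}$.*

*Proof.* Let $a$ be a digit with variance $v$, and let $a'$ be an independent copy. Both are integers, so
$$
\mathrm E|a-\mathrm Ea|\le\mathrm E|a-a'|\le\mathrm E(a-a')^2=2v. \tag{18}
$$
Similarly, $\Pr(a=a')\ge1-2v$. The largest probability of a single value is at least $\Pr(a=a')$, which proves the last statement.

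By (18), $|\operatorname{Cov}(a_{ij},a_{ij'})|\le2Av_{ij}$. Hence
$$\langle t_i^2\rangle-\langle t_i\rangle^2\ge V_i-4A\sum_{j<j'}B^{-j-j'}v_{ij}\ge(1-8A/B)V_i,$$
which is (16).

For (17), consider a term $a_{i_1j_1}\cdots a_{i_sj_s}$ of the expansion, and mark one factor whose second index is largest. Replace the unmarked factors by their means, one at a time. By (18), replacing $a_{ij}$ changes the expectation by at most $2A^{s-1}v_{ij}$. After these replacements, the expectation is the product of all the means.

Now sum these errors with the weights $B^{-j_1-\cdots-j_s}$. There are fewer than $s^2$ choices for the positions of the replaced factor and the marked factor. If the replaced factor has second index $j$, its weight is $B^{-j}$, and the weights of the marked factor sum to at most $2B^{-j}$. The weights of each other factor sum to at most one. The total is at most $4s^2A^{s-1}V$. □

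**THEOREM 4.** *Fix any $F$ that satisfies Conditions F and has rank $r\ge1$. Suppose an algorithm, which may depend on $F$, solves all linear instances of (P) to tolerance $\epsilon$ in time $\epsilon^{-\alpha}\sigma^{O(1)}$, where $\alpha\ge0$. Then $s_k\le2\alpha/q$ for every $k$. Consequently,*
$$\alpha\ge q/2\ge r/4\quad\text{under SETH},\qquad\alpha\ge s_3r/4>0\quad\text{under ETH}.$$

*Proof.* Fix $k$ and $h$. Constants below may depend on $F$, $k$ and $h$, but not on $\ell$.

By continuity, there are a rational $\lambda$ and a rational interior point $\bar z$ of $Z$ such that $H_\lambda(\bar z)$ has $q$ negative eigenvalues. Diagonalizing this quadratic form over the rationals gives rational vectors $b_1,\ldots,b_q$ that are orthogonal for the form and on which it is negative. For $0<\rho\le1$,
$$g(t):=\lambda^{\mathrm T}F\Big(\bar z+\rho\sum_it_ib_i\Big)=g_1(t)-\rho^2\sum_ic_it_i^2+\rho^3g_3(t).$$
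Here $g_1$ is affine, the $c_i$ are positive, and $g_3$ has degree at most $d$ with coefficients bounded independently of $\rho$. Lemma 4 gives
$$
g(\langle t\rangle)-\langle g\rangle\ge\Big(\tfrac12\rho^2\min_ic_i-C'\rho^3\Big)V=:\gamma V, \tag{19}
$$
with $C'$ independent of $\rho$ and $\ell$. Fix a rational $\rho$ so small that $\gamma>0$ and $\bar z+\rho\sum_it_ib_i\in Z$ for all $t\in[0,1]^q$.

Given a $k$-SAT formula in $\nu$ variables, take $\ell=\lceil\nu/(qh)\rceil$. Assign each Boolean variable to its own bit of a digit. Let $f=0$, and let $X$ consist of the triples $(x,z,u)$ such that

1. $x$ is a local distribution;
2. in each clause, the probabilities that the literals are true sum to at least one;
3. $z=\bar z+\rho\sum_i\langle t_i\rangle b_i$, $\ \|u\|\le1$, and $\lambda^{\mathrm T}u\le\langle g\rangle$.

This linear instance can be constructed in time polynomial in $\nu$. Set $\epsilon:=cB^{-2\ell}$, where $c\le\min\{1,\gamma/(4k\|\lambda\|_1)\}$ is a positive rational constant.

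If the formula is satisfiable, concentrate $x$ on a satisfying assignment and take $u=F(z)$. This point is feasible in (P), so the algorithm must return a point.

Conversely, suppose a point of $X$ satisfies $\|u-F(z)\|\le\epsilon$. By (19),
$$\gamma V\le\lambda^{\mathrm T}F(z)-\langle g\rangle\le\|\lambda\|_1\epsilon,$$
so every $v_{ij}\le1/(4k)$. Give each digit its most probable value. By Lemma 4, a literal that is false under this assignment is true under $x$ with probability at most $1/(2k)$. Condition 2 therefore shows that the assignment satisfies every clause.

The algorithm thus decides satisfiability. Since $B=2^{h+4}$, its running time is at most
$$2^{(2\alpha/q)(1+4/h)\nu}\,\nu^{O(1)}.$$
Hence $s_k\le(2\alpha/q)(1+4/h)$ for every $h$. □

**THEOREM 5.** *Assume ETH, and let $\mathcal F$ be any class of maps satisfying Conditions F. The following are equivalent.*

1. *The linear instances of (P) with $F\in\mathcal F$ can be solved to tolerance $\epsilon$ in randomized time polynomial in $\sigma$, $d$ and $1/\epsilon$.*
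2. *The number of branching variables $\mu(F)$ is bounded on $\mathcal F$.*
3. *The rank $r(F)$ is bounded on $\mathcal F$.*

*Proof.* Statements 2 and 3 are equivalent by Theorem 1, and 3 implies 1 by Theorem 3. If an algorithm runs in time $O((\sigma d/\epsilon)^\alpha)$, apply Theorem 4 to each fixed nonaffine $F\in\mathcal F$. This gives $r(F)\le4\alpha/s_3$, so 1 implies 3. □

## 8. Examples

Three examples show the reach of these results and the sharpness of their constants.

### 8.1. Bilinear equations

For a graph on $\{1,\ldots,n\}$, let $F$ have one component $z_iz_j$ for each edge $ij$. Then $\mu(F)$ is the size of a minimum vertex cover.

Indeed, fixing the variables of a cover makes $F$ affine. Conversely, Lemma 2 gives a subspace $V$ of codimension at most $\mu(F)$ on which $v_iv_j=0$ for every edge. A product of two linear functions vanishes on $V$ only if one of them does. The coordinates that vanish on $V$ therefore form a cover of size at most $\mu(F)$.

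Computing $\mu(F)$ is thus NP-hard. Under the Unique Games Conjecture, approximating it within any constant factor below two is NP-hard as well [13]. The factor two achieved by Theorems 1 and 2 is then the best possible in randomized polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Both bounds in (5) are attained. A perfect matching has $r=n$ and $\mu=n/2$. For $F(z)=z^{\mathrm T}z/n$, Lemma 2 gives $\mu=r=n$.

### 8.2. A nonlinear reduced space

Let $a\in R^k$ and $l\ge1$, and introduce a variable $b_\beta$ for each multi-index with $|\beta|\le l$. Up to scaling, let
$$F(a,b):=p(a,b)^2,\qquad p(a,b):=\sum_{|\beta|\le l}b_\beta a^\beta.$$
There are $n=k+\binom{k+l}{k}$ variables. Fixing $a$ and $p$ leaves linear equations, so $\mu(F)\le k+1$ and $r\le2k+2$.

However, there is no nonzero direction $v=(\eta,\xi)$ along which $F$ is everywhere affine. If $\eta=0$, then $D^2F[v,v]=2(\sum_\beta\xi_\beta a^\beta)^2$ is not identically zero. If $\eta\ne0$, the part of $D^2F[v,v]$ that is quadratic in $b$ is $\partial_\eta^2(p^2)$. This is nonzero when $b$ is chosen so that $p=\eta^{\mathrm T}a$.

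Making $F$ affine by fixing original variables, or linear forms in them, therefore requires all $n$. For fixed $k$, Algorithm 1 is polynomial in $n$ and $1/\epsilon$. This remains true when $F$ is supplied in expanded form, so that $p$ does not appear in the input.

### 8.3. A difference of convex quadratics

Let $F(a,b):=(a^{\mathrm T}a-b^{\mathrm T}b)/q$ with $a,b\in[-1,1]^q$, so that $r=2q$. For fixed $q$, the exponent $r/4$ in Theorem 4 is attained up to logarithmic factors.

Impose $|u|\le1$, and first relax the equation to $u\ge F$. As in [23], divide the range of $b$ into $O(\epsilon^{-q/2})$ cubes of side at most $\sqrt\epsilon$, and replace each $b_i^2$ by its secant. Replace each $a_i^2$ by a polyhedral underestimator with error at most $\epsilon/2$. This needs $O(\log(2/\epsilon))$ auxiliary variables and constraints [2].

If all these linear programs are infeasible, so is (P). Otherwise the best solution has $f\le f^*$ and $u-F\ge-\epsilon$. Treating $u\le F$ in the same way proves infeasibility or gives a point with $f\le f^*$ and $u-F\le\epsilon$.

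The segment between the two points lies in $X$, and $f\le f^*$ on it. Either an endpoint has $|u-F|\le\epsilon$, or $u-F$ changes sign and bisection finds such a point. The total time is $\epsilon^{-r/4}(\sigma+\log(1/\epsilon))^{O(1)}$.

At the other extreme, suppose $m=1$ and the Hessian is semidefinite of rank $r$ at some point of $Z$. Then $q=r$, and the exponent $r/2$ of Algorithm 1 is optimal under SETH.

## 9. Conclusions

The rank of one generic Hessian of the Lagrangian determines, within a factor of two, how far any tame reformulation can reduce the search space of an analytic system of equations. For polynomial systems with arbitrary linear side constraints, it also determines the best exponent of $1/\epsilon$ within a factor of four, assuming SETH. For one equation the exponent lies between $r/4$ and $r/2$, and both ends occur.

The exact exponent for a general system is not determined here. The running time bound does not cover transcendental functions, and the dichotomy does not classify nonconvex inequalities, which can be easier than the corresponding equations. Algorithm 1 has not been implemented, and its constants have not been optimized.

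## Appendix

### A. Standard results used

**(A1)** [5] The real field with $\exp$ and the restricted analytic functions is o-minimal. The following hold in any o-minimal expansion of the real field.

- Closures are definable and have the same dimension, and definable images do not increase dimension.
- A definable subset of $R^n$ of dimension less than $n$ is nowhere dense.
- If all nonempty fibers of a definable map have dimension at most (at least) $k$, its domain has dimension at most (at least) $k$ plus the dimension of its image.
- Every definable set is a finite union of cells. In particular, a set of dimension at most $r$, with $r\ge1$, is a definable image of a subset of $R^r$.

**(A2)** [21] A nonzero polynomial of degree at most $D$ vanishes with probability at most $D/S$ when its arguments are drawn independently and uniformly from a set of $S$ numbers.

**(A3)** [4] Let $p$ be a univariate polynomial of degree at most $d$ with $|p|\le1$ on $[-1,1]$. Markov's inequality gives $|p'|\le d^2$ on that interval. Chebyshev's inequality gives $|p(t)|\le\cosh(d\operatorname{arcosh}|t|)$ for $|t|\ge1$. Hence $|p(t)|\le\cosh\sqrt2<3$ for $|t|\le1+d^{-2}$.

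**(A4)** A list of $s\ge r$ real polynomials of degree at most $D$ in $r$ variables takes at most $(8eDs/r)^r$ sign vectors in $\{-,0,+\}^s$ [1]. If the coefficients are integers of bit length at most $L$, the solvability of a system of sign conditions on these polynomials can be decided in $(sD)^{O(r)}L^{O(1)}$ bit operations [20].
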